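\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Worst-Case Eclipse Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Mr}{M_{\mathrm{rand}}}
\newcommand{\Mo}{M_{\mathrm{opt}}}

\begin{document}

\title{A sharp escape theorem and the limits of compressive classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many linear measurements are needed to keep $K$ convex sets disjoint when each pair has a difference cone of Gaussian width at most $w$.
We first show that a random subspace of codimension $M$ meets a closed subset of the sphere of width $w$ with probability at most $e\Pr(\chi_M\leq w)$.
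For every $M$ and $w$, this form of Gordon's escape theorem is optimal up to the factor $e$.
We then construct classes that collide under every linear map of slightly smaller rank than a random projection requires.
As a consequence, the optimal number of measurements is $(1+o(1))\min\{\binom{K}{2},\mu\}+O(1)$, uniformly in $w$, where $\mu>w^2$ solves $\mu\log(\mu/w^2)-\mu+w^2=4\log K$.
For fixed $w$ and large $K$, knowing the classes in advance saves at most an absolute constant number of measurements in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

Random projection is a standard way to compress data before classifying it.
Bandeira, Mixon and Recht~\cite{BMR} proposed to judge such a projection by a minimal criterion: disjoint convex classes should have disjoint images.
They proved a version of Gordon's escape theorem~\cite{Gordon} that bounds the probability of a collision in terms of a Gaussian width.
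With a union bound, they concluded that $K$ well-separated classes can be projected to $O(\log K)$ dimensions.

This argument could be wasteful in three places.
The escape theorem might overestimate the probability of a collision, the union bound might be loose, and a projection designed for the classes might do much better than a random one.
The last possibility is a serious one, since two disjoint compact convex sets can always be told apart by a single measurement.
We therefore ask:

\begin{quote}
Under the same separation hypothesis, how few measurements can any linear method use?
\end{quote}

In this paper, we answer this question up to lower-order terms.
The escape theorem can be improved, and once this is done, the other two steps lose almost nothing.
For example, at the level of separation considered in~\cite{BMR}, the bound there is about $16\log K$ dimensions.
We show that about $4e\log K\approx10.87\log K$ suffice, and that there are congruent balls for which no linear map achieves a smaller constant.

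Section~2 states the problem and reviews earlier work.
In Section~3, we give a Gaussian comparison inequality in the increasing convex order, and we use it to find the worst-case probability in the escape theorem to within a factor of $e$.
Section~4 contains the lower bounds against arbitrary linear maps.
Section~5 lists some open questions, and the longer proofs are in the appendix.

\section{The Model and Related Work}

The \textit{Gaussian width} of a nonempty closed subset $S$ of the unit sphere $\mathbb{S}^{N-1}$ is
\[
w(S):=\E\max_{x\in S}\langle h,x\rangle,
\]
where $h$ is a standard Gaussian vector in $\R^N$.
It satisfies $0\leq w(S)\leq\sqrt N$.
For disjoint nonempty compact convex sets $A,B\subseteq\R^N$, put $S:=\{z/\|z\|:z\in A-B\}$ and $w_\cap(A,B):=w(S)$.
We say that $A$ and $B$ \textit{collide} under a matrix $P$ if $PA\cap PB\neq\emptyset$.
This happens exactly when $\Null(P)$ meets $A-B$, or equivalently $S$.
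The Rare Eclipse Problem of~\cite{BMR} asks how many rows a random $P$ needs for the probability of collision to be at most $\eta$.

A \textit{$(K,w)$-ensemble} is a family of $K$ pairwise disjoint nonempty compact convex sets $S_1,\ldots,S_K$ in some $\R^N$ such that $w_\cap(S_i,S_j)\leq w$ for all $i\neq j$.
This is the separation hypothesis in Section~3.3 of~\cite{BMR}.
A matrix \textit{separates} the ensemble if no two of the sets collide under it.
We call a matrix \textit{Gaussian} if its entries are iid $\mathcal{N}(0,1)$.

\begin{problem}
Given $K$ and $w>0$, find the smallest $M=\Mr(K,w)$ such that a Gaussian matrix with $M$ rows separates any given $(K,w)$-ensemble with probability at least $1/2$.
Also find the smallest $M=\Mo(K,w)$ such that every $(K,w)$-ensemble is separated by some matrix with $M$ rows.
\end{problem}

Adding rows never creates a collision, so both properties persist for larger $M$.
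The matrix in the definition of $\Mo$ may depend on the classes in any way.
A lower bound on $\Mo$ therefore applies to principal component analysis, to supervised linear methods and to structured random matrices.

We now turn to earlier work.
Let $g$ be a standard Gaussian vector in $\R^M$, and put $\lambda_M:=\E\|g\|$.
When $w(S)<\lambda_M$, Gordon~\cite{Gordon} bounded the probability that a random subspace of codimension $M$ meets $S$ by $3.5\exp(-(\lambda_M-w(S))^2/18)$.
Following~\cite{CRPW}, the bound in~\cite{BMR} is
\begin{equation}
\label{eq.old}
\exp\big(-(\lambda_M-w(S))^2/2\big).
\end{equation}
Faster decay far from the threshold is known in the study of random sections, with unspecified constants in the base of the exponential; see~\cite{GLTV} for a recent example.

More is known when $S$ generates a convex cone.
In this case the phase transition occurs at the statistical dimension $\delta$, which lies between $w(S)^2$ and $w(S)^2+1$~\cite{ALMT}.
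The Bennett-type inequality of McCoy and Tropp~\cite[Corollary~4.10]{MT} has the same exponent as our Lemma~\ref{lemma.chi}, with $\delta$ in place of $w^2$.
For $w$ bounded away from zero, it already gives the leading term of our upper bound on $\Mr$.
Recently, conic intrinsic volumes were shown to be log-concave~\cite{FW}, and circular cones were shown to be extremal in the convex order at a given statistical dimension~\cite{Circ}.
These results rest on conic integral geometry.
Our escape theorem needs no convexity, and it is sharp up to a constant factor in terms of the width itself.

The closest Gaussian comparisons are those of Khaoulani~\cite{Khaoulani} and of Amelunxen and Lotz~\cite[Theorem~1.1]{AL}.
The first extends the inequalities of Chevet and Gordon to Lipschitz functions, in expectation.
The second compares distributions, but with a random supremum in place of the width and, for the minimum, with an auxiliary Gaussian variable.
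For exponential test functions, as in Stojnic's lifting method~\cite{Stojnic}, these two extra sources of randomness can be cancelled against each other.
The outcome is a Chernoff bound, which loses an unbounded factor.
Our comparison removes both for all increasing convex test functions.

As for lower bounds, Larsen and Nelson~\cite{LN1,LN2} proved that the Johnson--Lindenstrauss lemma is optimal up to constant factors in a wide range of parameters; see also~\cite{Jain}.
Those bounds concern maps that preserve distances, which a separating matrix need not do.
We borrow from~\cite{LN1} the plan of testing a random configuration against a net of linear maps.
To obtain the sharp constant, we must also show that the $\binom K2$ pairs give nearly independent chances of collision.

\section{Theoretical Results}

Our upper bounds come from the following comparison.
It says that maximizing a Lipschitz function over the Gaussian image of $S$ costs no more than a deterministic shift by $w(S)$.

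\begin{theorem}[Comparison in Convex Order]
\label{theorem.comparison}
Let $S\subseteq\mathbb{S}^{N-1}$ be nonempty and closed, and let $\varphi\colon\R^M\to\R$ be $1$-Lipschitz.
Let $P$ be an $M\times N$ Gaussian matrix and $g$ a standard Gaussian vector in $\R^M$.
Then for every $s\in\R$,
\[
\E\Big(\max_{x\in S}\varphi(Px)-w(S)-s\Big)_+\leq\E\big(\varphi(g)-s\big)_+.
\]
\end{theorem}

The proof is in the appendix.
As usual, it interpolates between $\varphi(Px)$ and $\varphi(g)+\langle h,x\rangle$.
The new point is the order of averaging.
For each fixed $h$, we average the maximum over its largest outcomes, those in a fixed upper fraction of its distribution.
Only then do we average over $h$.
The first operation commutes with adding a constant, so at the end of the interpolation $h$ contributes only through $w(S)$.

Write $F_M(r):=\Pr(\|g\|\leq r)$ for the distribution function of $\chi_M$.
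The choice $\varphi=-\|\cdot\|$ leads to our escape theorem.

\begin{theorem}[Sharp Escape Through a Mesh]
\label{theorem.escape}
With $S$ and $P$ as above, for every $t\geq0$,
\[
\Pr\Big(\min_{x\in S}\|Px\|\leq t\Big)\leq e\,F_M\big(w(S)+t\big).
\]
In particular, $\Pr(\Null(P)\cap S\neq\emptyset)\leq e\,F_M(w(S))$.
\end{theorem}

To compare this with~\eqref{eq.old}, define
\[
I(m,w):=\frac12\Big(m\log\frac{m}{w^2}-m+w^2\Big),\qquad m\geq w^2>0.
\]
The following estimates are standard, and we verify them in the appendix.

\begin{lemma}
\label{lemma.chi}
If $0<w\leq\sqrt M$, then
\[
\frac{e^{-I(M,w)}}{3\sqrt M}\leq F_M(w)\leq e^{-I(M,w)}\leq e^{-(\sqrt M-w)^2}.
\]
\end{lemma}

Thus Theorem~\ref{theorem.escape} at least doubles the exponent in~\eqref{eq.old}.
For fixed width, it improves the decay from $e^{-(1+o(1))M/2}$ to $M^{-(1+o(1))M/2}$.

\subsection{The case of two classes}

Consider two balls of radius $r$ with centers $c_1,c_2$, and suppose $\sin\alpha=2r/\|c_1-c_2\|$ with $0<\alpha<\pi/2$.
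Their difference cone is circular, with angle $\alpha$ about $u:=(c_1-c_2)/\|c_1-c_2\|$~\cite[Lemma~3.3]{BMR}.
Every unit vector $x$ in this cone has $\|x-u\|\leq\alpha$, and so
\begin{equation}
\label{eq.cap}
w_\cap=\E\max_x\langle h,x-u\rangle\leq\alpha\,\E\|h\|\leq\sqrt N\tan\alpha.
\end{equation}
Such pairs show that Theorem~\ref{theorem.escape} cannot be improved by more than a constant factor, even by changing the distribution of the matrix.

\begin{proposition}
\label{proposition.two balls}
Fix $M$ and $w>0$, and for each $N\geq M$ let $P_N$ be any random $M\times N$ matrix.
There are disjoint congruent balls $A_N,B_N\subseteq\R^N$ with $w_\cap(A_N,B_N)\leq w$ and
\[
\liminf_{N\to\infty}\Pr\big(P_NA_N\cap P_NB_N\neq\emptyset\big)\geq F_M(w).
\]
\end{proposition}

\begin{proof}
Let $\tan\alpha=w/\sqrt N$, and center balls of radius $\frac12\sin\alpha$ at $0$ and at a unit vector $u$.
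By~\eqref{eq.cap}, $w_\cap\leq w$.
The balls collide exactly when $u$ is within distance $\sin\alpha$ of $\Null(P_N)$, which contains a subspace of codimension $M$.
If $u$ is uniform and independent of $P_N$, this has probability at least $\Pr(u_1^2+\cdots+u_M^2\leq\sin^2\alpha)$.
Some fixed $u$ attains at least this average.
Since $\sqrt N(u_1,\ldots,u_M)$ converges in distribution to $g$ and $N\sin^2\alpha\to w^2$, the claim follows.
\end{proof}

The worst-case probability of collision at width $w$ therefore lies between $F_M(w)$ and $eF_M(w)$.
We note three consequences.

First, put $M_\eta:=\min\{M:F_M(w)\leq\eta\}$.
The worst-case answer to the Rare Eclipse Problem lies between $M_\eta$ and $M_{\eta/e}$.
The formula for the chi-square density gives
\[
F_{M+2}(w)=\frac1M\E\big[\|g\|^2\mathbf{1}_{\|g\|\leq w}\big]\leq\frac{w^2}{M}F_M(w),
\]
so these two numbers differ by at most $2$ whenever $M_\eta\geq ew^2$.

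Second, no bound of the form $C\exp(-c(\sqrt M-w(S))^2)$ holds for all $w(S)<\sqrt M$ with $c>1$.
Indeed, $F_M(\sqrt M-y)\to\Pr(\mathcal{N}(0,\frac12)\leq-y)$ as $M\to\infty$, and this limit is $e^{-(1+o(1))y^2}$ as $y\to\infty$.

Third, the factor $e$ cannot be replaced by a constant less than $2$.
The sphere $\mathbb{S}^M\subseteq\R^{M+1}$ always meets $\Null(P)$, while $F_M(w(\mathbb{S}^M))=F_M(\lambda_{M+1})\to1/2$.

\subsection{The case of many classes}

For $K\geq2$ and $w>0$, let $\mu=\mu(K,w)$ be the unique solution $\mu>w^2$ of $I(\mu,w)=2\log K$, that is,
\begin{equation}
\label{eq.mu}
\mu\log\frac{\mu}{w^2}-\mu+w^2=4\log K.
\end{equation}

\begin{corollary}
\label{corollary.upper}
A Gaussian matrix with $M$ rows fails to separate a given $(K,w)$-ensemble with probability at most $e\binom K2F_M(w)$.
Consequently,
\[
\Mr(K,w)\leq\Big(1+\frac{1}{2\log K}\Big)\mu+1.
\]
\end{corollary}

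\begin{proof}
The first claim follows from Theorem~\ref{theorem.escape} and the union bound.
Suppose $M\geq\mu+\mu/(2\log K)$.
The function $I(\cdot,w)$ is convex, and~\eqref{eq.mu} gives $\mu\log(\mu/w^2)\geq4\log K$.
Hence
\[
I(M,w)\geq I(\mu,w)+\tfrac12(M-\mu)\log(\mu/w^2)\geq2\log K+1.
\]
By Lemma~\ref{lemma.chi}, the probability of failure is at most $\binom K2K^{-2}\leq1/2$.
\end{proof}

\section{Random projection versus the best projection}

We now allow the matrix to depend on the classes.
We give two constructions, one for well-separated classes and one for classes of large width, and then combine them.

\subsection{Two hard ensembles}

By Corollary~\ref{corollary.upper}, a random projection succeeds once $K^2F_M(w)$ is below a small constant.
The next theorem shows that every projection can be made to fail once this quantity exceeds a polynomial in $M$ and $\log K$.

\begin{theorem}
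\label{theorem.balls}
There is an absolute constant $C_0$ with the following property.
Suppose $K\geq16$, $0<w\leq\sqrt M$ and
\begin{equation}
\label{eq.hypothesis}
K^2F_M(w)\geq C_0M^8\log^4K.
\end{equation}
Then for $N=\lceil200M^2\log K\rceil$, there is a $(K,w)$-ensemble of congruent balls in $\R^N$ that no $M\times N$ matrix separates.
\end{theorem}

It matters that~\eqref{eq.hypothesis} involves $K^2$.
Comparing the total volume of the projected balls with the volume available to them only produces a factor of $K$, which gives the wrong leading constant.
The proof in the appendix uses a birthday argument instead.

Balls can always be separated with $K-1$ rows, by projecting onto the span of the differences of their centers.
General classes can be separated with $\binom K2$ rows, by using the normal to one strictly separating hyperplane for each pair.
The following simple example shows that all of these rows may be needed.

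\begin{proposition}
\label{proposition.boxes}
For $K\geq2$ and $w>0$, we have $\Mo(K,w)\geq\min\{\binom K2,\lfloor w^2\rfloor\}$ and $\Mr(K,w)\geq\lfloor w^2\rfloor$.
\end{proposition}

\begin{proof}
We may assume $w\geq1$.
In dimension $n\leq w^2$, any $K$ disjoint nonempty compact convex sets form a $(K,w)$-ensemble.
We can therefore pad a smaller family with distant points.

Put $n:=\min\{\binom K2,\lfloor w^2\rfloor\}$, and let $k\leq K$ be minimal with $\binom k2\geq n$.
Then $n\geq\binom{k-1}{2}+1\geq k-1$.
A \textit{star} is a set of pairs $\{(i,j):j\in J\}$ with $\emptyset\neq J\subseteq\{i+1,\ldots,k\}$; its center is $i$ and its leaves are the members of $J$.
Starting from the $k-1$ maximal stars and splitting one at a time, partition the pairs $i<j\leq k$ into exactly $n$ stars.
Let $S_i\subseteq\R^n$ be the box whose $l$th side is $[1,4]$ if $i$ is the center of the $l$th star, $[-4,-1]$ if $i$ is one of its leaves, and $[-4,4]$ otherwise.

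If $(i,j)$ lies in the $l$th star, then $S_i-S_j$ is a box whose $l$th side is $[2,8]$ and whose other sides contain $[-3,3]$.
In particular, the boxes are disjoint.
A matrix with fewer than $n$ rows has a nonzero null vector $z$, which we can scale so that $z_l=\|z\|_\infty=2$ for some $l$.
Then $z\in S_i-S_j$ for any $(i,j)$ in the $l$th star, so these boxes collide.

For the second bound, take two disjoint balls in dimension $\lfloor w^2\rfloor$.
As they approach tangency, the probability that a uniformly random line through the origin meets their difference tends to $1$.
The null space of a Gaussian matrix with fewer than $\lfloor w^2\rfloor$ rows contains such a line.
\end{proof}

\subsection{The optimal dimension}

Together, these bounds solve the Worst-Case Eclipse Problem with an error that is uniform in $w$.

\begin{theorem}
\label{theorem.main}
There is an absolute constant $C$ such that the following holds for all $K\geq16$ and $w>0$.
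With $\mu$ given by~\eqref{eq.mu} and $\epsilon:=C\log\log K/\log K$,
\begin{gather*}
(1-\epsilon)\mu-1\leq\Mr(K,w)\leq(1+\epsilon)\mu+1,\\
\min\Big\{\tbinom K2,\,(1-\epsilon)\mu-1\Big\}\leq\Mo(K,w)\leq\min\Big\{\tbinom K2,\,\Mr(K,w)\Big\}.
\end{gather*}
\end{theorem}

So in the worst case, one of two simple strategies is always asymptotically optimal: project at random, or spend one measurement on each pair.
We describe three regimes as $K\to\infty$, for comparison with the bound of about $(w+2\sqrt{\log K})^2$ that follows from~\cite{BMR}.

If $w$ is fixed, then $\mu\sim4\log K/\log\log K$ and $\epsilon\mu\to4C$.
The bound $O(\log K)$ can therefore be improved by a factor of order $\log\log K$ and no more.
Moreover, both $\Mr$ and $\Mo$ are eventually within an absolute additive constant of $\mu$.

If $w^2\sim4\log K$, then $\mu\sim4e\log K$.
This is the regime of Section~3.3 in~\cite{BMR}.
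There, for failure probability $p$ and $L:=\log(\binom K2/p)$, widths below $\sqrt{2L}$ are handled with $8L+1$ rows.
Taking $p=1/2$, we see that the optimal replacement for the constant $8$ is $2e$, whether or not the matrix may depend on the classes.

If $w^2/\log K\to\infty$, then $\mu\sim w^2$ and $\Mo\sim\min\{\binom K2,w^2\}$.
Knowledge of the classes thus improves the leading term only when $w^2$ exceeds $\binom K2$.

\section{Future work}

The best constant in Theorem~\ref{theorem.escape} lies between $2$ and $e$, and we have not determined it.
The example that forces $2$ sits at the phase transition.
It is natural to ask whether the constant tends to $1$ as $F_M(w)\to0$, so that circular cones are asymptotically extremal among all closed sets.

We have not tried to optimize the polynomial in~\eqref{eq.hypothesis}, and our constants make Theorem~\ref{theorem.main} informative only for very large $K$.
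For fixed $w$, the limit superior of $\Mr-\Mo$ is finite, and we would like to know its value.
When $w^2$ is proportional to $\log K$, we only know that this difference is $O(\log\log K)$.

Finally, Proposition~\ref{proposition.two balls} shows that no distribution on matrices has a worst-case collision probability below $F_M(w)$.
It would be useful to know which structured ensembles come within a constant factor of this.

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{theorem.comparison}}

We use the standard Gaussian interpolation formula.
If $Z'$ and $Z''$ are independent centered Gaussian vectors with covariances $\Sigma'$ and $\Sigma''$, if $Z(t)=\sqrt t\,Z'+\sqrt{1-t}\,Z''$, and if $\Psi$ is smooth with bounded first and second derivatives, then
\begin{equation}
\label{eq.interpolation}
\frac{d}{dt}\E\Psi(Z(t))=\frac12\sum_{k,l}(\Sigma'-\Sigma'')_{kl}\,\E\,\partial_{kl}\Psi(Z(t)),\qquad0<t<1.
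\end{equation}
We represent an upper tail average as a minimum, following Rockafellar and Uryasev~\cite{RU}.
Averaging different Gaussian fields at different levels is an idea familiar from Guerra's interpolation~\cite{Guerra}.

By monotone convergence along a countable dense subset, we may assume $S=\{x_1,\ldots,x_n\}$.
Convolving $\varphi$ with a narrow Gaussian kernel preserves the Lipschitz bound and changes $\varphi$ by a uniformly small amount.
We may therefore assume that $\varphi$ is smooth and that its derivatives of each positive order are bounded.

Put $X:=\max_i\varphi(Px_i)$.
We will show that for every event $\mathcal E$ with probability $p\in(0,1)$,
\begin{equation}
\label{eq.event}
\E\big[(X-w(S)-s)\mathbf{1}_{\mathcal E}\big]\leq\E(\varphi(g)-s)_+.
\end{equation}
This inequality is trivial for $p=0$.
It extends to $p=1$ by applying it to $\mathcal E\cap\{P_{11}\leq m\}$ and letting $m\to\infty$.
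The theorem is then the case $\mathcal E=\{X>w(S)+s\}$.

\medskip
\noindent\textit{Step 1: a smoothed maximum.}
Take $P$ and $g$ independent, and define
\[
Z_i(t):=\sqrt t\,Px_i+\sqrt{1-t}\,g,\qquad D_{ij}:=1-\langle x_i,x_j\rangle.
\]
Then $D_{ij}\geq0$, $D_{ii}=0$ and $\E Z_i(t)Z_j(t)^\top=(1-tD_{ij})\operatorname{Id}$.
Fix $\beta>0$.
For $a_0\in\R$ and $a=(a_1,\ldots,a_n)\in\R^n$, let
\[
G(t,a_0,a):=\frac1\beta\,\E\log\Big(e^{\beta a_0}+\sum_{i=1}^ne^{\beta(a_i+\varphi(Z_i(t)))}\Big).
\]
This function is smooth for $0<t<1$.
Let $\pi_0,\ldots,\pi_n$ be the $n+1$ summands inside the logarithm, normalized to have sum $1$.
Write $\partial_i$ for $\partial/\partial a_i$, and put $b_{ij}:=\beta\,\E\pi_i\pi_j\in(0,\beta]$.
Then
\begin{equation}
\label{eq.G derivatives}
\partial_iG=\E\pi_i,\qquad
\partial_{ij}G=-b_{ij}\quad(i\neq j),\qquad
\partial_{00}G=\sum_{k=1}^nb_{0k}>0.
\end{equation}
From now on, sums range over $\{1,\ldots,n\}$.
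Apply~\eqref{eq.interpolation} to $(Z_1,\ldots,Z_n)$.
The diagonal terms vanish because $D_{ii}=0$, and since $\|\nabla\varphi\|\leq1$,
\begin{equation}
\label{eq.G time}
\partial_tG=\frac\beta2\sum_{i\neq j}D_{ij}\,\E\big[\pi_i\pi_j\langle\nabla\varphi(Z_i),\nabla\varphi(Z_j)\rangle\big]
\leq\frac12\sum_{i\neq j}D_{ij}b_{ij}.
\end{equation}

\medskip
\noindent\textit{Step 2: minimizing over the threshold.}
Define
\[
U(t,a):=\min_{a_0\in\R}\big[G(t,a_0,a)-(1-p)a_0\big].
\]
As $a_0$ runs over $\R$, the derivative $\partial_0G=\E\pi_0$ increases strictly from $0$ to $1$.
The minimizer is thus the unique solution of $\partial_0G=1-p$.
By the implicit function theorem, it is smooth in $(t,a)$ for $0<t<1$, and its derivative in $a_j$ is $-\partial_{0j}G/\partial_{00}G$.
Evaluating all derivatives of $G$ at this minimizer, we get $\partial_tU=\partial_tG$ and $\partial_iU=\partial_iG$.
For $i\neq j$, it follows from~\eqref{eq.G derivatives} that
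\begin{equation}
\label{eq.schur}
\partial_{ij}U=\partial_{ij}G-\frac{\partial_{0i}G\,\partial_{0j}G}{\partial_{00}G}
=-b_{ij}-\frac{b_{0i}b_{0j}}{\sum_kb_{0k}}\leq-b_{ij}.
\end{equation}
Also $\sum_i\partial_iU=1-\E\pi_0=p$, so $\sum_i\partial_{ij}U=0$ for every $j$.
These formulas show that $\partial_tU$, $\partial_iU$ and $\partial_{ij}U$ are all bounded.
Combining~\eqref{eq.G time} and~\eqref{eq.schur}, and then using $\sum_{i,j}\partial_{ij}U=0$, gives
\begin{equation}
\label{eq.heat}
\partial_tU\leq-\frac12\sum_{i,j}D_{ij}\,\partial_{ij}U=\frac12\sum_{i,j}\langle x_i,x_j\rangle\,\partial_{ij}U.
\end{equation}

\medskip
\noindent\textit{Step 3: averaging over $h$.}
Put $\xi_i:=\langle h,x_i\rangle$ and $\psi(t):=\E_hU(t,\sqrt{1-t}\,\xi)$.
By Gaussian integration by parts and~\eqref{eq.heat},
\[
\psi'(t)=\E_h\Big[\partial_tU-\frac12\sum_{i,j}\langle x_i,x_j\rangle\,\partial_{ij}U\Big]\leq0,\qquad0<t<1.
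\]
Moreover, $\psi$ is continuous on $[0,1]$, because
\[
|U(t,a)-U(t',a')|\leq\|a-a'\|_\infty+\E\max_i\|Z_i(t)-Z_i(t')\|.
\]
Hence $\psi(1)\leq\psi(0)$.

It remains to estimate the endpoints.
For every $a_0$,
\[
G(1,a_0,0)\geq\E\max\{a_0,X\}\geq\E[X\mathbf{1}_{\mathcal E}]+(1-p)a_0,
\]
so $\psi(1)\geq\E[X\mathbf{1}_{\mathcal E}]$.
At $t=0$, every $Z_i$ equals $g$.
The choice $a_0=s+\max_i\xi_i$ gives
\[
U(0,\xi)\leq p\Big(s+\max_i\xi_i\Big)+\E(\varphi(g)-s)_++\frac{\log(n+1)}{\beta}.
\]
Averaging over $h$ and letting $\beta\to\infty$ proves~\eqref{eq.event}.\qed

\subsection{Proof of Theorem~\ref{theorem.escape}}

We pass from convex order to a tail bound by an argument known from the work of Pinelis and Bentkus; see~\cite{Bentkus}.
Put $Y:=\min_{x\in S}\|Px\|$ and $r:=w(S)+t$.
We may assume $r>0$, since the case $r=0$ follows by letting $t\downarrow0$.
For $b>0$, Theorem~\ref{theorem.comparison} with $\varphi=-\|\cdot\|$ and $s=-(r+b)$ gives
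\[
b\Pr(Y\leq t)\leq\E(t+b-Y)_+\leq\E(r+b-\|g\|)_+=\int_0^{r+b}F_M(y)\,dy.
\]
The density of $\|g\|$ is proportional to $y^{M-1}e^{-y^2/2}$ on $(0,\infty)$.
This is log-concave, and hence so is $F_M$.
Therefore $F_M(y)\leq F_M(r)e^{\kappa(y-r)}$ for all $y$, where $\kappa:=F_M'(r)/F_M(r)>0$.
The integral is then at most $F_M(r)e^{\kappa b}/\kappa$, and we take $b=1/\kappa$.\qed

\subsection{Proof of Lemma~\ref{lemma.chi}}

For $s\geq0$, Markov's inequality gives
\[
F_M(w)\leq e^{sw^2/2}\,\E e^{-s\|g\|^2/2}=e^{sw^2/2}(1+s)^{-M/2}.
\]
At $s=M/w^2-1$, the right-hand side equals $e^{-I(M,w)}$.
Writing $w=(1-y)\sqrt M$ with $0\leq y<1$, we have
\[
I(M,w)=M\big(-\log(1-y)-y+y^2/2\big)\geq My^2=(\sqrt M-w)^2.
\]
For the lower bound, multiply the volume of the ball of radius $w$ by the minimum of the Gaussian density on it:
\[
F_M(w)\geq\frac{(w^2/2)^{M/2}e^{-w^2/2}}{\Gamma(M/2+1)}.
\]
Stirling's bound $\Gamma(M/2+1)\leq\sqrt{\pi M}\,(M/2e)^{M/2}e^{1/(6M)}$ and the inequality $\sqrt\pi\,e^{1/6}<3$ finish the proof.\qed

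\subsection{Proof of Theorem~\ref{theorem.balls}}

We need two lemmas.
The first is a birthday bound in the spirit of the inequalities of Suen and Janson~\cite{Janson}, for which we give a direct proof.

\begin{lemma}
\label{lemma.birthday}
Let $z_1,z_2,\ldots$ be iid, and let $\sim$ be a symmetric measurable relation.
Put $p:=\Pr(z_1\sim z_2)$ and $q:=\Pr(z_1\sim z_2\text{ and }z_1\sim z_3)$.
If $p>0$, then for every $k\geq1$,
\[
\Pr\big(z_i\not\sim z_j\text{ for all }i<j\leq2k\big)\leq2\exp\Big(-\frac1{32}\min\Big\{k^2p,\frac{kp^2}{q}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of $z_1$, and put $R(z):=\{y:y\sim z\}$ and $d(z):=\gamma(R(z))$.
Then $\int d\,d\gamma=p$ and $\int d^2\,d\gamma=q$.
Define
\[
V_i:=R(z_1)\cup\cdots\cup R(z_i),\qquad
\nu_i:=\gamma(V_i),\qquad
\theta:=\min\Big\{\frac{p^2}{4q},\frac{kp}{4}\Big\},\qquad
\lambda:=\frac{p}{4q},
\]
with $\nu_0=0$.
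Condition on $z_1,\ldots,z_{i-1}$, and suppose $\nu_{i-1}<\theta$.
The increment $\Delta:=\nu_i-\nu_{i-1}$ satisfies $0\leq\Delta\leq d(z_i)$, so $\E\Delta^2\leq q$.
By symmetry, Fubini and Cauchy--Schwarz,
\[
\E\Delta=p-\int_{V_{i-1}}d\,d\gamma\geq p-\sqrt{\nu_{i-1}q}\geq p/2.
\]
Since $e^{-y}\leq1-y+y^2/2$ for $y\geq0$,
\[
\E e^{-\lambda\Delta}\leq1-\frac{\lambda p}{2}+\frac{\lambda^2q}{2}\leq\exp\Big(-\frac{3p^2}{32q}\Big).
\]
The sequence $\nu_i$ is nondecreasing, so induction gives $\E[e^{-\lambda\nu_k}\mathbf{1}_{\nu_k<\theta}]\leq\exp(-3kp^2/(32q))$.
As $\lambda\theta\leq kp^2/(16q)$, we conclude that $\Pr(\nu_k<\theta)\leq\exp(-kp^2/(32q))$.
If instead $\nu_k\geq\theta$, then $z_{k+1},\ldots,z_{2k}$ all avoid $V_k$ with conditional probability at most $e^{-k\theta}$.
Adding these two bounds proves the lemma.
\end{proof}

\begin{lemma}
\label{lemma.pairs}
Let the $z_i$ be independent standard Gaussian vectors in $\R^M$, and let $0<v\leq\sqrt M$.
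For the relation $\|z-y\|\leq\sqrt2\,v$, we have $p=F_M(v)$ and $p^2/q\geq\sqrt p/(6M)$.
\end{lemma}

\begin{proof}
The vectors $y:=(z_1-z_2)/\sqrt2$ and $y':=(z_1-z_3)/\sqrt2$ are standard Gaussian, so $p=F_M(v)$.
Their cross-covariance is $\frac12\operatorname{Id}$.
Hence $\|y\|^2+\|y'\|^2$ has the law of $\frac32\|g\|^2+\frac12\|g'\|^2$, where $g'$ is an independent copy of $g$.
Put $s:=M/v^2-1\geq0$.
Markov's inequality with exponent $3s/8$ gives
\[
q\leq\Pr\big(\|y\|^2+\|y'\|^2\leq2v^2\big)\leq e^{3sv^2/4}\Big[\Big(1+\frac{9s}{8}\Big)\Big(1+\frac{3s}{8}\Big)\Big]^{-M/2}.
\]
The product in brackets is $1+\frac32s+\frac{27}{64}s^2\geq1+\frac32s+\frac38s^2\geq(1+s)^{3/2}$, by Taylor's theorem.
With Lemma~\ref{lemma.chi}, this yields
\[
q\leq\big(e^{sv^2/2}(1+s)^{-M/2}\big)^{3/2}=e^{-3I(M,v)/2}\leq(3\sqrt M\,p)^{3/2}\leq6Mp^{3/2}.\qedhere
\]
\end{proof}

We now prove the theorem, assuming $C_0\geq36$.
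Put $\Lambda:=\log K$ and $\tau:=1/(4M)$.
Let $c_1,\ldots,c_K$ be independent standard Gaussian vectors in $\R^N$, and let $S_i$ be the ball about $c_i$ of radius $r$, where
\[
2r:=\sqrt2\,(1-\tau)^2w.
\]

\medskip
\noindent\textit{Step 1: the balls are well separated.}
By~\cite[Lemma~1]{LM}, a chi-square variable with $N$ degrees of freedom lies between $N-2\sqrt{Nx}$ and $N+2\sqrt{Nx}+2x$ with probability at least $1-2e^{-x}$.
Apply this to each $\|c_i-c_j\|^2/2$ with $x=3\Lambda$, noting that $2\sqrt{x/N}\leq\tau$.
With probability at least $1-1/K$,
\begin{equation}
\label{eq.distances}
(1-\tau)\sqrt{2N}\leq\|c_i-c_j\|\leq2\sqrt N\qquad\text{for all }i\neq j.
\end{equation}
On this event, every pair has $\sin\alpha=2r/\|c_i-c_j\|\leq(1-\tau)w/\sqrt N<1$, and so $\cos\alpha\geq\cos^2\alpha\geq1-M/N\geq1-\tau$.
The balls are therefore disjoint, and by~\eqref{eq.cap} they form a $(K,w)$-ensemble.

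\medskip
\noindent\textit{Step 2: a fixed projection.}
Put $v:=(1-\tau)^3w$, and let $Q$ be an $M\times N$ matrix with orthonormal rows.
We bound the probability that
\begin{equation}
\label{eq.no close pair}
\|Q(c_i-c_j)\|>\sqrt2\,v\qquad\text{for all }i\neq j.
\end{equation}
The vectors $z_i:=Qc_i$ are independent standard Gaussian vectors in $\R^M$, so both lemmas apply.
A change of variables shows that $F_M(\rho w)\geq\rho^MF_M(w)$ for $0<\rho\leq1$.
By Bernoulli's inequality,
\[
p=F_M(v)\geq(1-\tau)^{3M}F_M(w)\geq F_M(w)/4.
\]
With $k:=\lfloor K/2\rfloor\geq K/3$, hypothesis~\eqref{eq.hypothesis} gives $T:=k\sqrt p\geq\sqrt{C_0}\,M^4\Lambda^2/6\geq1$.
Now $k^2p=T^2\geq T$, and $kp^2/q\geq T/(6M)$ by Lemma~\ref{lemma.pairs}.
By Lemma~\ref{lemma.birthday}, the probability of~\eqref{eq.no close pair} is at most
\begin{equation}
\label{eq.one Q}
2\exp\big(-\sqrt{C_0}\,M^3\Lambda^2/1152\big).
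\end{equation}

\medskip
\noindent\textit{Step 3: all projections.}
Put $\sigma:=\tau w/(3\sqrt N)<1$.
Among the $M\times N$ matrices with orthonormal rows, choose a maximal set $\mathcal Q$ that is $\sigma$-separated in operator norm.
By the usual volume argument, $|\mathcal Q|\leq(3/\sigma)^{MN}$.
Since $F_M(w)\leq F_1(w)\leq\min\{1,w\}$, hypothesis~\eqref{eq.hypothesis} implies $M\leq K$ and $w\geq K^{-2}$.
Thus $3/\sigma=36M\sqrt N/w$ is at most a fixed power of $K$, and $\log|\mathcal Q|\leq C_1M^3\Lambda^2$ for an absolute constant $C_1$ that does not depend on $C_0$.

Choose $C_0$ so large that $|\mathcal Q|$ times~\eqref{eq.one Q} is at most $1/2$.
Then there are centers for which~\eqref{eq.distances} holds and~\eqref{eq.no close pair} fails for every $Q\in\mathcal Q$.
Fix such centers.

Let $P$ be any $M\times N$ matrix.
Its row space lies in some subspace of dimension $M$, so there is an $M\times N$ matrix $Q'$ with orthonormal rows and $\Null(Q')\subseteq\Null(P)$.
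Pick $Q\in\mathcal Q$ with $\|Q-Q'\|\leq\sigma$, and pick $i\neq j$ with $\|Q(c_i-c_j)\|\leq\sqrt2\,v$.
Since $\sqrt2(1-\tau)^2\geq9\sqrt2/16>2/3$,
\[
\|Q'(c_i-c_j)\|\leq\sqrt2\,v+2\sigma\sqrt N=\sqrt2(1-\tau)^3w+\tfrac23\tau w\leq\sqrt2(1-\tau)^2w=2r.
\]
The left-hand side is the distance from $c_i-c_j$ to $\Null(Q')$, and $S_i-S_j$ is the ball of radius $2r$ about $c_i-c_j$.
Hence $\Null(P)$ meets $S_i-S_j$, and these two balls collide.\qed

\subsection{Proof of Theorem~\ref{theorem.main}}

Take $C:=60+2\log(3C_0)$.
The upper bound on $\Mr$ follows from Corollary~\ref{corollary.upper}.
We have $\Mo\leq\Mr$ by definition, and $\Mo\leq\binom K2$ by using one separating hyperplane for each pair.

For the lower bounds, put $M:=\lfloor(1-\epsilon)\mu\rfloor$, so that $M>(1-\epsilon)\mu-1$.
If $M<w^2$, then $M\leq\lfloor w^2\rfloor$, and both bounds follow from Proposition~\ref{proposition.boxes}.
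Suppose then that $M\geq w^2$.
It suffices to verify~\eqref{eq.hypothesis}, since Theorem~\ref{theorem.balls} then gives $\Mr\geq\Mo>M$.

Put $\Lambda:=\log K\geq e$, $\ell:=\log(\mu/w^2)$ and $J(m):=I(m,w)$.
On $[w^2,\mu]$, the derivative $J'(m)=\frac12\log(m/w^2)$ is concave and increases from $0$ to $\ell/2$.
Since $J(w^2)=0$ and $J(\mu)=2\Lambda$,
\begin{equation}
\label{eq.J}
\tfrac14(\mu-w^2)\ell\leq J(\mu)=2\Lambda\leq\tfrac12(\mu-w^2)\ell.
\end{equation}
We also have $\mu-w^2=\mu(1-e^{-\ell})\leq\mu\min\{1,\ell\}$.
The upper bound in~\eqref{eq.J} therefore gives $\mu\ell\geq4\Lambda$ and $\mu\ell^2\geq4\Lambda$.
With $y:=\max\{1,\sqrt{\mu/\Lambda}\}$, these imply $\mu\ell\geq2\Lambda y$.
By the convexity of $J$ and the lower bound in~\eqref{eq.J},
\[
J(\mu)-J(M)\geq(\mu-M)\frac{J(\mu)}{\mu-w^2}\geq\frac{\epsilon\mu\ell}{4}\geq\frac{Cy}{2}\log\Lambda.
\]
Lemma~\ref{lemma.chi} now gives
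\[
K^2F_M(w)\geq\frac{e^{J(\mu)-J(M)}}{3\sqrt M}\geq\frac{\Lambda^{Cy/2}}{3\sqrt M}\geq\frac{C_0\Lambda^{30y}}{\sqrt M}.
\]
Finally, $M\leq\mu\leq\Lambda y^2\leq\Lambda^{3y}$, so $M^{17/2}\Lambda^4\leq\Lambda^{30y}$.
This proves~\eqref{eq.hypothesis}.\qed

\end{document}
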